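# Edge Agreement of Second-order Multi-agent Systems with Dynamic Quantization: A Short Proof via Zoom Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short proof of the edge agreement theorem of Zeng, Wang, Zheng and Zhao for double integrators that use dynamically quantized relative states over a digraph with a spanning tree. The gains and the range condition are theirs. So is a premise that they leave implicit: no quantizer saturates while the tree state lies in their outer ellipsoid. A one-bit update rule makes the zoom variable follow the size of the state. Either the zoom variable shrinks at every update and the state shrinks with it, or the quantization error becomes a small multiple of the state and one Lyapunov inequality gives convergence. Invariant ellipsoids, transit times and an open-loop zooming-out stage are not needed. The argument gives exponential convergence from every initial state under a weaker range condition, stated edge by edge.

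**Keywords:** Edge agreement, directed edge Laplacian, dynamic quantization, sector bound.

## 1. Introduction

Agents that coordinate over digital links know their relative states only through quantizers with finitely many levels. A fixed quantizer is too narrow far from agreement and too coarse near it. The usual remedy, due to Brockett and Liberzon [2], is to rescale the quantizer on line by a zoom variable $\mu$.

The standard analysis of such schemes is Liberzon's [3]. An open-loop stage enlarges $\mu$ until the state is captured in an ellipsoid. One then proves that two nested ellipsoids are invariant, estimates the transit time between them, and shrinks $\mu$ accordingly. Nešić and Liberzon [4] recast zooming as a small-gain argument. For first-order consensus, [5] uses a decaying scaling function. In [6], the scale is multiplied by one of two factors according to the last reading, a rule of the kind used by Jayant [7] for speech coding. The convergence proof in [6] covers the regime in which every step zooms in. Zeng, Wang, Zheng and Zhao [1] treat second-order agents on directed graphs by reducing the dynamics to a spanning tree and applying the method of [3].

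The analysis is much shorter when the quantization error is proportional to the state. This is the sector bound approach to logarithmic quantizers [8], which is combined with dynamic scaling in [9] and applied to edge agreement in [10, Theorem 6]. Zoom variables chosen as functions of the measured signal serve a similar purpose in [11].

In this paper we prove the main theorem of [1] by the shorter route. The reduced model and the Lyapunov function come from [1, 10], and the update rule is of the type in [6, 7]. Our contribution is the observation that this rule, run with a short enough period, produces a sector bound from the uniform quantizer's own readings, whatever the initial state. With the gains of [1], this gives convergence under an explicit lower bound on the range of each edge quantizer (Theorem 1). The theorem of [1], with its implicit non-saturation premise written out, follows at once (Corollary 1). Remark 3 explains the role of that premise.

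Section 2 fixes the notation and the quantizer. Section 3 contains the reduced model and the proof. Section 4 revisits the example of [1], and Section 5 concludes.

## 2. Basic Notions and Preliminary Results

### 2.1. Graph and Matrix

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. Agent states lie in $\mathbb R^n$. Factors $\otimes I_n$ are omitted, since they change neither matrix norms nor extreme eigenvalues.

Let $\mathcal G$ be a digraph with $N\ge2$ nodes and $L$ edges. An edge $e_k=(j,i)$ has weight $a_{ij}>0$, and $\mathcal N_i$ is the set of $j$ for which $(j,i)$ is an edge. Column $k$ of the incidence matrix $E$ has $+1$ in row $j$ and $-1$ in row $i$. Column $k$ of the weighted in-incidence matrix $E_\odot^w$ has $-a_{ij}$ in row $i$. All other entries vanish. The graph Laplacian is $L_{\mathcal G}=E_\odot^wE^T$.

Throughout, $\mathcal G$ is *quasi-strongly connected*, that is, it has a directed spanning tree. We use the following standard fact.

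**Lemma 1** ([12]). *If $\mathcal G$ has a directed spanning tree, then $0$ is an algebraically simple eigenvalue of $L_{\mathcal G}$, with eigenvector $\mathbf 1$, and all other eigenvalues have positive real part.*

### 2.2. Multi-agent System with Dynamic Uniform Quantization

The agents obey $\dot x_i=v_i$, $\dot v_i=u_i$, with the protocol of [1],

$$
u_i=\sigma^2\sum_{j\in\mathcal N_i}a_{ij}\,q_\mu(x_j-x_i)+\sigma^3\sum_{j\in\mathcal N_i}a_{ij}\,q_\mu(v_j-v_i). \tag{1}
$$

An *entry on edge* $e_k=(j,i)$ is one of the $2n$ scalar components of $x_j-x_i$ and $v_j-v_i$. Such an entry $s$ is quantized with step $\Delta>0$ and range $\mathcal M_k\in(\Delta,\infty]$:

$$
q_\mu(s)=\begin{cases}\left(\left\lfloor \dfrac{s}{\mu\Delta}\right\rfloor+\dfrac12\right)\mu\Delta, & |s|\le\mu\mathcal M_k,\\[2mm] \operatorname{sgn}(s)\,\mu\,(\mathcal M_k-\Delta/2), & |s|>\mu\mathcal M_k.\end{cases}
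$$

In the second case the quantizer *saturates*. Three properties are immediate from the formula.

- **(Q1)** $|q_\mu(s)-s|\le\mu\Delta/2$ whenever $|s|<\mu\mathcal M_k$.
- **(Q2)** $|q_\mu(s)|\le|s|+\mu\Delta/2$ for every $s$.
- **(Q3)** Let $b<\mathcal M_k$ be a positive integer multiple of $\Delta$. The test $|q_\mu(s)|>\mu(b-\Delta/2)$ succeeds if $|s|>\mu b$ and fails if $|s|<\mu b$.

The zoom variable $\mu>0$ is common to all edges. It is constant on each interval $(m\tau,(m+1)\tau]$, $m=0,1,\dots$, where the period $\tau$ is a design parameter.

Since $q_\mu$ is discontinuous, solutions are taken in the sense of Krasovskii, which includes Carathéodory and Filippov solutions. Thus, in the differential equation, $q_\mu(s)$ may take any value in the convex hull of its value and its one-sided limits at $s$. This preserves (Q1) and (Q2). Local solutions exist because the resulting right-hand side is upper semicontinuous with nonempty compact convex values [13, §7]. By the linear growth bound (Q2), they extend to all $t\ge0$.

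## 3. Quantized Edge Agreement under Directed Graph

The edge states are $x_e=E^Tx$ and $v_e=E^Tv$. *Edge agreement* means that both tend to zero.

### 3.1. Reduced Model on a Spanning Tree

We derive here the objects in which the theorem of [1] is stated. Fix a directed spanning tree with incidence matrix $E_{\mathcal T}$, and let $z_{\mathcal T}$ stack $x_{\mathcal T}=E_{\mathcal T}^Tx$ and $v_{\mathcal T}=E_{\mathcal T}^Tv$.

Let $\ell_k$ be the length of the undirected tree path joining the ends of $e_k$, so $\ell_k=1$ on tree edges. Summing along these paths gives $E=E_{\mathcal T}R$, where column $k$ of $R$ has $\ell_k$ entries $\pm1$ and is otherwise zero. By Cauchy–Schwarz, every entry $s$ on $e_k$ satisfies

$$
|s|\le\sqrt{\ell_k}\,|z_{\mathcal T}|, \tag{2}
$$

with equality for a suitable direction of $z_{\mathcal T}$. In particular, edge agreement is equivalent to $z_{\mathcal T}\to0$.

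Put $\hat L_{\mathcal O}=E_{\mathcal T}^TE_\odot^w$, and let $\hat L_e=\hat L_{\mathcal O}R^T$ be the essential edge Laplacian. Let $\omega\in\mathbb R^{2nL}$ stack the errors $q_\mu(x_e)-x_e$ and $q_\mu(v_e)-v_e$. Protocol (1) reads $u=-E_\odot^w(\sigma^2q_\mu(x_e)+\sigma^3q_\mu(v_e))$, so

$$
\dot z_{\mathcal T}=\mathcal L_{\mathcal T}z_{\mathcal T}+\mathcal L_{\mathcal T1}\omega,\qquad
\mathcal L_{\mathcal T}=\begin{bmatrix}0&I\\-\sigma^2\hat L_e&-\sigma^3\hat L_e\end{bmatrix},\quad
\mathcal L_{\mathcal T1}=\begin{bmatrix}0&0\\-\sigma^2\hat L_{\mathcal O}&-\sigma^3\hat L_{\mathcal O}\end{bmatrix}. \tag{3}
$$

We have $\hat L_eE_{\mathcal T}^T=E_{\mathcal T}^TL_{\mathcal G}$, and $E_{\mathcal T}^T$ is onto with kernel $\mathbb R\mathbf 1$. Hence $\hat L_e$ represents $L_{\mathcal G}$ on $\mathbb R^N/\mathbb R\mathbf 1$, and by Lemma 1 its eigenvalues have positive real part. The Lyapunov equation $H\hat L_e+\hat L_e^TH=I$ therefore has a unique solution $H$, which is positive definite. Set

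$$
\mathcal P=\begin{bmatrix}\sigma H&H\\H&\sigma H\end{bmatrix},\qquad
\mathcal Q=-(\mathcal P\mathcal L_{\mathcal T}+\mathcal L_{\mathcal T}^T\mathcal P)=\begin{bmatrix}\sigma^2I&\sigma^3I-\sigma H\\\sigma^3I-\sigma H&\sigma^4I-2H\end{bmatrix}.
$$

As in [1], the gain satisfies

$$
\sigma>\sqrt{1+\lambda_{\max}(H)/2}. \tag{4}
$$

Then $\mathcal P>0$ because $\sigma>1$. Also $\mathcal Q>0$, because the Schur complement of its upper left block is $H(2(\sigma^2-1)I-H)>0$. We abbreviate

$$
\Gamma=\frac{\sqrt{2nL}\,\|\mathcal P\mathcal L_{\mathcal T1}\|}{\lambda_{\min}(\mathcal Q)},\qquad
\kappa=\sqrt{\frac{\lambda_{\max}(\mathcal P)}{\lambda_{\min}(\mathcal P)}}.
$$

### 3.2. Main Result and Stability Analysis

Protocol (1) is applied from time $0$ onward. Given thresholds $b_1,\dots,b_L$ and a number $h>0$, the zoom variable is updated at each time $m\tau$ from the quantized readings alone:

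$$
\mu^+=\begin{cases}e^{2h}\mu,&\text{if }|q_\mu(s)|>\mu(b_k-\Delta/2)\text{ for some entry }s\text{ on some edge }e_k,\\ e^{-2h}\mu,&\text{otherwise.}\end{cases} \tag{5}
$$

**Theorem 1.** *Let $\mathcal G$ be quasi-strongly connected, let $\sigma$ satisfy (4), and suppose that*

$$
\mathcal M_k>\Delta\bigl(1+\sqrt{\ell_k}\,\Gamma\bigr),\qquad k=1,\dots,L. \tag{6}
$$

*Then $b_1,\dots,b_L$, $h$ and $\tau$ can be chosen so that, for every initial state and every $\mu(0)>0$, every solution under the policy (1), (5) has $z_{\mathcal T}(t)\to0$ exponentially.*

**Proof.** By (6), some integer multiple $b_k$ of $\Delta$ lies strictly between $\sqrt{\ell_k}\,\Gamma\Delta$ and $\mathcal M_k$. Choose $h>0$ so small that

$$
e^{4h}\sqrt{\ell_k}\,\Gamma\Delta\le b_k\le e^{-4h}\mathcal M_k\qquad\text{for all }k. \tag{7}
$$

Let $\phi$ be the maximum of $|s|/b_k$ over all edges $e_k$ and all entries $s$ on $e_k$. This is a norm of $z_{\mathcal T}$. Put $g=\ln(\phi/\mu)\in[-\infty,\infty)$.

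By (1) and (Q2), there is a constant $C$, independent of the solution, with $|\dot\phi|\le C(\phi+\mu)$ almost everywhere. Between updates, therefore, $|\dot g|\le C(1+e^{4h})$ almost everywhere on the set where $g>-4h$. Choose $0<\tau\le h/(C(1+e^{4h}))$. Then:

- **(a)** On each interval $(m\tau,(m+1)\tau]$, the function $\max\{g,-4h\}$ varies by at most $h$.
- **(b)** By (Q3), an update lowers $g$ by $2h$ if $g>0$, raises it by $2h$ if $g<0$, and does one of the two if $g=0$.

Write $g_m=g(m\tau)$ for the value just before the update at time $m\tau$.

*Case 1: $g_m<0$ for every $m$.* Every update multiplies $\mu$ by $e^{-2h}$, and (a) gives $g\le h$ at all times. Hence $\phi\le e^h\mu\to0$ exponentially.

*Case 2: $g_m\ge0$ for some $m$.* Whenever $g_m>3h$, (a) and (b) give $0<g_{m+1}\le g_m-h$. So $|g_m|\le3h$ for some $m$. The update at that time gives $|g|\le2h$ by (b). Then (a) gives $|g|\le3h$ throughout the next interval, and in particular $|g_{m+1}|\le3h$. By induction, from then on,

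$$
e^{-3h}\mu\le\phi\le e^{3h}\mu. \tag{8}
$$

By (7) and the upper bound in (8), every entry on $e_k$ has $|s|<\mu\mathcal M_k$. Thus $|\omega|\le\sqrt{2nL}\,\mu\Delta/2$ by (Q1). By the lower bound in (8), together with (2) and (7),

$$
\Gamma\Delta\mu\le e^{3h}\Gamma\Delta\phi\le e^{-h}|z_{\mathcal T}|.
$$

Along (3), the function $V=z_{\mathcal T}^T\mathcal Pz_{\mathcal T}$ therefore satisfies, almost everywhere,

$$
\begin{aligned}
\dot V&=-z_{\mathcal T}^T\mathcal Qz_{\mathcal T}+2z_{\mathcal T}^T\mathcal P\mathcal L_{\mathcal T1}\omega\\
&\le-\lambda_{\min}(\mathcal Q)\,|z_{\mathcal T}|\bigl(|z_{\mathcal T}|-\Gamma\Delta\mu\bigr)
\le-(1-e^{-h})\frac{\lambda_{\min}(\mathcal Q)}{\lambda_{\max}(\mathcal P)}\,V.
\end{aligned}
$$

Since $V$ does not jump at updates, it tends to zero exponentially. ∎

We now turn to the statement in [1]. There, model (3) comes with the error bound for unsaturated quantizers on all $L$ edges. The range $\mathcal M$ enters through the requirement that $z_{\mathcal T}$ lie in

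$$
R_1=\{z_{\mathcal T}:z_{\mathcal T}^T\mathcal Pz_{\mathcal T}\le\lambda_{\min}(\mathcal P)\mathcal M^2\mu^2\}.
$$

The implicit premise of that model is thus:

**(S)** No quantizer saturates while $z_{\mathcal T}\in R_1$.

Since $|z_{\mathcal T}|\le\mu\mathcal M$ on $R_1$, (2) shows that (S) holds whenever $\mathcal M_k\ge\sqrt{\ell_k}\,\mathcal M$ for all $k$. On every graph, this can be met with range $\mathcal M$ on the tree edges and finite ranges on the others.

**Corollary 1** ([1, Theorem 1]). *Let $\mathcal G$ be quasi-strongly connected, and consider model (3) in the setting of [1], that is, with (4) and (S). If*

$$
\sqrt{\frac{\lambda_{\min}(\mathcal P)}{\lambda_{\max}(\mathcal P)}}\;\mathcal M>2\Delta\max\left\{1,\frac{\sqrt{2nL}\,\|\mathcal P\mathcal L_{\mathcal T1}\|}{\lambda_{\min}(\mathcal Q)}\right\}, \tag{9}
$$

*then a hybrid quantized feedback policy of the form (1) achieves edge agreement from every initial state.*

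**Proof.** The set $R_1$ contains the ball $|z_{\mathcal T}|\le\mu\mathcal M/\kappa$. Since (2) is sharp, (S) and (9) give

$$
\mathcal M_k\ge\sqrt{\ell_k}\,\mathcal M/\kappa>2\sqrt{\ell_k}\,\Delta\max\{1,\Gamma\}\ge\Delta\bigl(1+\sqrt{\ell_k}\,\Gamma\bigr).
$$

This is (6), so Theorem 1 applies. ∎

**Remark 1.** In [1, 3], the zooming-in schedule has to be matched to the decay of $V$. This calls for the invariance lemma, the transit time, the contraction factor and a separate capture stage. The passage between balls and ellipsoids also costs the factor $\kappa$. Here (8) is obtained from a growth bound alone, with no reference to $V$, so none of these steps occurs and $\kappa$ is absent from (6).

**Remark 2.** Rule (5) uses one network-wide bit at each update, namely the logical OR of the local tests. The policy of [1] uses a network-wide test only during zooming out, and its period can be much longer than ours. An explicit constant for choosing $\tau$ is

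$$
C=1+2d(\sigma^2+\sigma^3)\frac{\max_kb_k}{\min_kb_k},\qquad d=\max_i\sum_{j\in\mathcal N_i}a_{ij}.
$$

Indeed, the derivative of a position entry is a velocity entry on the same edge. The derivative of a velocity entry is a component of $u_j-u_i$, and by (Q2) every reading has modulus at most $(\phi+\mu)\max_kb_k$.

**Remark 3.** Suppose that all edges, including those outside the tree, have the same range $\mathcal M$, and let $\ell=\max_k\ell_k$. Then (S) is not automatic, since it forces $\sqrt\ell\le\kappa$. For example, take the complete digraph with unit weights and a path as spanning tree. Then $\hat L_e=NI$, so $\kappa^2=(\sigma+1)/(\sigma-1)$, whereas $\ell=N-1$.

Theorem 1 does not use (S). With equal ranges, it applies to every quasi-strongly connected graph once $\mathcal M>\Delta(1+\sqrt\ell\,\Gamma)$. This follows from (9) whenever $\sqrt\ell\le2\kappa-1$, which includes every equal-range case in which (S) holds. Whether (9) alone suffices for equal ranges and larger $\ell$ is settled neither by the argument of [1] nor here.

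## 4. Numerical Example

We evaluate both range conditions on the five-agent example of [1], using the rounded data reported there:

- $n=3$, $L=5$, $\ell=3$, $d=0.44$, $\sigma=1.64$ and $\Delta=0.1$;
- $\lambda_{\min}(\mathcal P)=0.6157$, $\lambda_{\max}(\mathcal P)=8.098$ and $\|\mathcal P\mathcal L_{\mathcal T1}\|=6.7121$.

The extreme eigenvalues of $H$ are $\lambda_{\min}(\mathcal P)/(\sigma-1)\approx0.962$ and $\lambda_{\max}(\mathcal P)/(\sigma+1)\approx3.067$. Diagonalizing $H$ splits $\mathcal Q$ into $2\times2$ blocks and gives $\lambda_{\min}(\mathcal Q)\approx0.878$. Hence $\Gamma\approx41.9$ and $\kappa\approx3.63$.

Condition (9) requires $\mathcal M$ to exceed about $30.4$. Condition (6), with the same range on all five edges, requires about $7.4$.

For the value $\mathcal M=63$ used in [1], the choices $b_k=21$ and $h=1/4$ satisfy (7). Remark 2 gives $C\approx7.25$, so $\tau=0.009$ is admissible. The period used in [1] is about $6.26$.

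## 5. Conclusion

We have reproved the quantized edge agreement theorem of [1], with the same gains and under its non-saturation premise, by letting the zoom variable track a norm of the state. The proof consists of a scalar induction and one Lyapunov inequality. It gives exponential convergence from all initial states under the weaker condition (6), which also accounts for saturation on the edges outside the spanning tree.

## References

[1] Z. Zeng, X. Wang, Z. Zheng, L. Zhao, Edge agreement of second-order multi-agent system with dynamic quantization via directed edge Laplacian, arXiv:1601.05921 (2016).

[2] R. W. Brockett, D. Liberzon, Quantized feedback stabilization of linear systems, IEEE Trans. Automat. Control 45 (2000) 1279–1289.

[3] D. Liberzon, Hybrid feedback stabilization of systems with quantized signals, Automatica 39 (2003) 1543–1554.

[4] D. Nešić, D. Liberzon, A small-gain approach to stability analysis of hybrid systems, in: Proc. 44th IEEE Conference on Decision and Control and European Control Conference, 2005.

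[5] T. Li, M. Fu, L. Xie, J.-F. Zhang, Distributed consensus with limited communication data rate, IEEE Trans. Automat. Control 56 (2011) 279–292.

[6] R. Carli, F. Fagnani, P. Frasca, S. Zampieri, Efficient quantization for average consensus, arXiv:0903.1337 (2009).

[7] N. S. Jayant, Adaptive quantization with a one-word memory, Bell Syst. Tech. J. 52 (1973) 1119–1144.

[8] M. Fu, L. Xie, The sector bound approach to quantized feedback control, IEEE Trans. Automat. Control 50 (2005) 1698–1711.

[9] M. Fu, L. Xie, Finite-level quantized feedback control for linear systems, IEEE Trans. Automat. Control 54 (2009) 1165–1170.

[10] Z. Zeng, X. Wang, Z. Zheng, Edge agreement of multi-agent system with quantized measurements via the directed edge Laplacian, arXiv:1501.06678 (2015).

[11] G. Zhai, N. Chen, W. Gui, A study on decentralized $H_\infty$ feedback control systems with local quantizers, Kybernetika 45 (2009) 137–150.

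[12] W. Ren, R. W. Beard, Consensus seeking in multiagent systems under dynamically changing interaction topologies, IEEE Trans. Automat. Control 50 (2005) 655–661.

[13] A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.
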